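# Shape-preserving orientation control of rigid formations: tight bounds on the controller order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controller of Sun, Park, Anderson and Ahn brings a rigid formation to an orientation known only to a few *orientation agents*, but deforms the formation on the way. This paper determines the cost of avoiding the deformation. We consider $n$ single integrators in dimension $d=2,3$ under continuously differentiable, time-invariant controllers, in which agents may keep internal states and read those of their neighbors. The target is infinitesimally rigid and in general position, and at least $d$ agents are not orientation agents. The least total number of states needed to turn from rest as an exact rigid body, with exponential convergence, is shown to be $\sum_{r=1}^{\rho}\gamma_r$ up to absolute constant factors. Here $\gamma_r$ is the number of balls of radius $r$ needed to cover the graph, and $\rho$ is the largest graph distance to the set of orientation agents. With boundedly many orientation agents, this is $\Theta(n\log n)$ on strips of bounded width and $\Theta(n)$ on square meshes. Controllers without memory or communication show a similar division. On such strips only $O(n^{1-\delta})$ agents can move rigidly, for some $\delta>0$. On suitable square grids with sensing range $q\ge2$, one orientation agent can turn all but $n/q^2$ agents rigidly.

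*Key words:* Formation control; formation orientation; rigidity theory; controller order; lower bounds.

## 1 Introduction

### 1.1 Background and motivation

The gradient controller of Krick et al. (2009) stabilizes the shape of a rigid formation and leaves its orientation free. Sun et al. (2017) added a term at two agents in the plane, or three in space, and obtained local exponential convergence to a prescribed orientation. The other agents need no knowledge of that orientation or of the global frame.

Remark 1 of that paper points out a drawback. A formation that starts with the correct shape and the wrong orientation loses its shape while it turns. This matters when the agents carry a common load or form a sensor array. The remark notes that the shape would be kept if all relative positions rotated with one angular velocity. It leaves open how the agents could produce that velocity.

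The difficulty is timing. The desired orientation must be passed along the graph, yet the agents that learn it first may not move before those that learn it last. We ask how much controller memory this requires, and how much of the shape can be kept with none.

### 1.2 Related work

Garcia de Marina et al. (2016) generate undistorted steady rotations from motion parameters assigned to the agents in advance. We borrow their way of expressing a body-frame velocity through relative positions. Chen et al. (2017) show that a nondegenerate clique of $d+1$ agents can steer a formation arbitrarily close to any pose while the shape stays within any tolerance $\epsilon>0$. Our question concerns feedback with tolerance zero.

Delivering a signal to many sites simultaneously is the zero-skew problem of clock routing (Fisher and Kung, 1985; Kahng et al., 1991). Charikar et al. (2004) estimate the length of an optimal zero-skew tree through covering numbers at all scales. Our Lemma 2 is a graph version of their construction, and Theorem 4 uses the classical H-tree.

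Lower bounds for trees do not apply to controllers, which may mix signals, cancel them and feed them back. Such freedom can matter: the firing squad problem on a line is solved by automata of fixed size (Mazoyer, 1987). Realization of linear systems over a graph is studied by Lessard et al. (2013) and Sabău et al. (2021), but we know of no earlier bound on the order needed for the present task.

The main contribution is a lower bound showing that no controller in our class improves on a zero-skew tree by more than a constant factor. Together with a controller built on such a tree (Theorem 1), it determines the minimal order up to constants (Theorem 2). The proof adds contributions over nested scales, in the spirit of Pătraşcu and Demaine (2006). We then return to the memoryless setting of Sun et al. (2017). With few orientation agents, only a vanishing fraction of a strip can turn rigidly (Theorem 3), whereas nearly all of a square grid can (Theorem 4).

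### 1.3 Paper structure and notations

Section 2 formulates the problem, Section 3 contains the results, Section 4 gives examples, and Section 5 concludes. Three lemmas are proved in the Appendix.

*Notations.* We write $\operatorname{skew}M=(M-M^T)/2$. For a matrix, $\log M$ is the principal logarithm, which is analytic where $M$ has no eigenvalue in $(-\infty,0]$. A *half-turn* is a rotation by the angle $\pi$.

## 2 Preliminaries and problem setup

### 2.1 Preliminary on graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, with neighbor sets $\mathcal N_i$ and graph distance $\operatorname{dist}$. For a vertex or vertex set $T$, let $B(T,r)$ be the set of vertices within distance $r$ of $T$. The *covering number*

$$\gamma_r=\min\{|T|:B(T,r)=\mathcal V\}$$

is nonincreasing in $r$. We call $\mathcal G$ a *strip of width $\beta$* if $|i-j|\le\beta$ for every edge $(i,j)$.

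### 2.2 Rigidity theory

Throughout, $d\in\{2,3\}$ and $n\ge d+1$. The target $(\mathcal G,\hat p)$ is infinitesimally rigid in $\mathbb R^d$, has rigidity matrix $R$, and satisfies $\sum_i\hat p_i=0$. A *rigid velocity field* is a map $z\mapsto\Omega z+c$ with $\Omega$ skew-symmetric.

**Lemma 1** (Sun et al., 2017, Lemmas 1 and 2). *The null space of $R$ consists of the rigid velocity fields evaluated at $\hat p$. For each $i$, the vectors $\hat p_j-\hat p_i$, $j\in\mathcal N_i$, span $\mathbb R^d$.*

We can therefore choose $a_{ij}\in\mathbb R^d$ so that the linear map

$$M_i(p)=\sum_{j\in\mathcal N_i}(p_j-p_i)a_{ij}^T$$

satisfies $M_i(\hat p)=I$. If $p_j=X\hat p_j+c$ for all $j\in B(i,1)$, then $M_i(p)=X$.

The target is in *general position* if any $d$ of its points are affinely independent. In the plane this means that the points are distinct, and in space that no three are collinear. A nonzero skew-symmetric matrix has rank at least two. Hence a nonzero rigid velocity field vanishes at no more than $d-1$ points of such a target.

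### 2.3 Gradient-based controller and problem formulation

The gradient controller is $\dot p_i=g_i(p)$, where

$$g_i(p)=\sum_{j\in\mathcal N_i}\big(\|p_j-p_i\|^2-\|\hat p_j-\hat p_i\|^2\big)(p_j-p_i).$$

Its Jacobian at $\hat p$ is $-H$, with $H=2R^TR$.

A nonempty set $\mathcal S\subsetneq\mathcal V$ of orientation agents knows the desired orientation $Q\in SO(d)$. The goal is the configuration $(Q\hat p_i)_i$, up to translation. Put

$$\rho=\max_i\operatorname{dist}(i,\mathcal S),\qquad \Gamma=\sum_{r=1}^{\rho}\gamma_r .$$

**Definition 1** (Controller). Agent $i$ has an internal state $\xi_i\in\mathbb R^{s_i}$, and $x_i=(p_i,\xi_i)$. A *controller* is a system $\dot x_i=F_i(x,Q)$ such that:

- $F_i$ depends only on $Q$ and on the $x_j$ with $j\in B(i,1)$, and is independent of $Q$ if $i\notin\mathcal S$;
- $F$ is $C^1$ on an open set containing $(x^*,I)$, where $x^*=(\hat p,0)$, and $F(x^*,I)=0$.

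Its *order* is $N=\sum_i s_i$.

A controller of order zero uses neither memory nor communication. The law of Sun et al. (2017), with desired edge vectors $Q(\hat p_j-\hat p_i)$, is an example. Definition 1 even allows every agent to measure its absolute position. Our lower bounds hold with this freedom, and our constructions do not use it.

**Definition 2** (Rigid turning). A controller *turns $\mathcal U\subseteq\mathcal V$ rigidly* if there are $C,\lambda>0$ such that, for every $Q$ near $I$, the solution from $x^*$ exists for all $t\ge0$ and satisfies

$$p_i(t)=X(t)\hat p_i+\tau(t)\quad(i\in\mathcal U),\qquad \|X(t)-Q\|\le C\|Q-I\|e^{-\lambda t}\tag{1}$$

for some $X(t)\in SO(d)$ and $\tau(t)\in\mathbb R^d$.

Let $N_{\min}$ be the least order of a controller that turns $\mathcal V$ rigidly.

## 3 Main result

### 3.1 Control framework

A *relay of depth $J$* is a sequence of vertex sets $D_1,\dots,D_J$, not necessarily disjoint, with

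$$D_1\subseteq\mathcal S,\qquad D_l\subseteq B(D_{l-1},1)\quad(2\le l\le J),\qquad B(D_J,1)=\mathcal V .$$

A signal passed through these layers reaches every agent after the same number of steps.

**Lemma 2.** *There is a relay with $J+1\le4\rho$ and $\sum_l|D_l|\le4\Gamma$.*

The proof is in the Appendix.

### 3.2 Controller design

Fix a relay. For $l\ge2$ and $i\in D_l$, choose a parent $\pi(i,l)\in D_{l-1}\cap B(i,1)$. For every agent $i$, choose $\sigma(i)\in D_J\cap B(i,1)$. For each layer $D_l$ containing it, agent $i$ stores a skew-symmetric matrix $W_{i,l}$. With gains $\alpha,\kappa>0$, the controller is

$$\begin{aligned}
\dot W_{i,1}&=\Theta_i-W_{i,1},\qquad \Theta_i=\operatorname{skew}\log\big(Q^TM_i(p)\big),\\
\dot W_{i,l}&=W_{\pi(i,l),l-1}-W_{i,l}\qquad(2\le l\le J),\\
\dot p_i&=\alpha g_i(p)-\kappa M_i(p)W_{\sigma(i),J}\,\hat p_i .
\end{aligned}\tag{2}$$

Its order is $\binom d2\sum_l|D_l|$. The relay and the constants are computed off-line.

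Only relative positions appear in (2), and only agents in $D_1$ use $Q$. Rotating an agent's frame multiplies $g_i$ and $M_i$ on the left by the same rotation and leaves the stored numbers unchanged. Thus the non-orientation agents can work in their own frames.

### 3.3 Convergence analysis

Put $\kappa_J=J^J/(J+1)^{J+1}$, so that $\kappa_J\ge1/(e(J+1))$.

**Theorem 1.** *Let $0<\kappa\le\kappa_J$ in (2).*

*(i) If $Q$ is not a half-turn, the solution from $x^*$ is a rigid rotation about the fixed centroid. The angle remaining to $Q$ is nonincreasing and is at most $e^{1-\kappa t}$ times its initial value.*

*(ii) For all sufficiently large $\alpha$, the goal configuration with $W=0$ is locally exponentially stable modulo translations.*

The proof reduces the motion to the system

$$\dot w_0=-\kappa w_J,\qquad \dot w_l=w_{l-1}-w_l\quad(1\le l\le J).\tag{3}$$

**Lemma 3.** *For $0<\kappa\le\kappa_J$, system (3) is exponentially stable. Its solution from $(1,0,\dots,0)$ stays in $[0,1]^{J+1}$, and $w_0$ is nonincreasing with $w_0(t)\le e^{1-\kappa t}$.*

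The proof is in the Appendix.

**Proof of Theorem 1.** (i) Let $L=\log Q^T$, and take $w$ from Lemma 3. Define

$$X(t)=Q\exp(w_0(t)L),\qquad p_i=X\hat p_i,\qquad W_{i,l}=w_lL .$$

This curve starts at $x^*$, and along it $g_i=0$ and $M_i=X$. Since $0\le w_0\le1$, we have $\Theta_i=w_0L$, so the filter equations follow from (3). Also $\dot X=-\kappa Xw_JL$, which gives the position equation. By uniqueness, this curve is the solution. Its remaining angle is $w_0(t)$ times the initial one.

(ii) Rotating all positions reduces the claim to $Q=I$. Write a small displacement of agent $i$ as $\Omega\hat p_i+c+u_i$, where $u\perp\operatorname{null}H$. To first order, $\Theta_i=\Omega+\operatorname{skew}M_i(u)$. The gradient term contributes only to $\dot u$, and $c$ enters no right-hand side. With $\eta=(\Omega,W)$, the linearization modulo translations has the form

$$\dot u=-\alpha Hu+B_1u+B_2\eta,\qquad \dot\eta=A_0\eta+B_3u,\tag{4}$$

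where $A_0,B_1,B_2,B_3$ do not depend on $\alpha$.

Under $\dot\eta=A_0\eta$, all filters in the first layer receive the same input $\Omega$. By induction on $l$, the differences between filters in layer $l$ decay exponentially. The subspace on which all these differences vanish is invariant and carries $\binom d2$ copies of (3). Hence $A_0$ is Hurwitz.

Let $P\succ0$ solve $A_0^TP+PA_0=-I$. Since $H$ is positive definite on $(\operatorname{null}H)^\perp$, the function $\eta^TP\eta+\|u\|^2$ has a negative definite derivative along (4) for large $\alpha$. ∎

### 3.4 Properties of every rigidly turning controller

In this subsection the target is in general position, and an arbitrary controller turns a set $\mathcal U$ with $|\mathcal U|\ge d$ rigidly.

Fix a nonzero skew-symmetric $K$ and put $Q=\exp(\epsilon K)$. The derivative $y(t)$ of the solution with respect to $\epsilon$ at $\epsilon=0$ satisfies

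$$\dot y=Ay+b,\qquad y(0)=0.\tag{5}$$

The block $A_{ij}$ vanishes unless $j\in B(i,1)$, and $b$ is supported on $\mathcal S$. Let $v_i$ be the position part of $y_i$.

In (1), $X$ and $\tau$ are smooth functions of the positions of any $d$ agents of $\mathcal U$. Differentiating (1) therefore gives

$$v_i(t)=\Omega(t)\hat p_i+c(t)\quad(i\in\mathcal U),\qquad \|\Omega(t)-K\|\le C\|K\|e^{-\lambda t},$$

with $\Omega(t)$ skew-symmetric. In particular, $\Omega\not\equiv0$.

Let $\mathcal H$ be the real span of the scalar components of the $v_i$, $i\in\mathcal U$. It is a nonzero space of analytic functions of $t$. Let $\nu\ge1$ be the least order of vanishing at $t=0$ of a nonzero member of $\mathcal H$, and fix $\theta\in\mathcal H$ vanishing to exactly this order.

A *probe* is a subset $T\subseteq\mathcal U$ with $|T|\ge d$. By general position, the $v_i$ with $i\in T$ determine $(\Omega,c)$ linearly, so their components span $\mathcal H$. The *free coordinates* of $y$ are all internal states together with the position coordinates of agents outside $\mathcal U$.

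**Lemma 4.**

*(i) Every probe $T$ satisfies $\nu\ge\operatorname{dist}(T,\mathcal S)+1$.*

*(ii) For every probe $T$ and $0\le m<\nu$, there is a constant row vector $\psi$, supported on $B(T,m)$, with $\psi y=\theta^{(m)}$.*

*(iii) If $\nu\ge2$, then for all but at most $d-1$ agents $i\in\mathcal U$, some agent in $B(i,1)$ has a free coordinate.*

**Proof.** (i) For $m\ge1$, the vector $y^{(m)}(0)=A^{m-1}b$ is supported on $B(\mathcal S,m-1)$. Thus $y_i$ vanishes to order at least $\operatorname{dist}(i,\mathcal S)+1$. The position components on $T$ span $\mathcal H$, which gives the claim.

(ii) Write $\theta=\psi_0y$ with $\psi_0$ supported on $T$. If $\theta^{(m-1)}=\psi_0A^{m-1}y$, then

$$\theta^{(m)}=\psi_0A^my+\psi_0A^{m-1}b .$$

The constant term equals $\theta^{(m)}(0)$, which is zero for $m<\nu$. By induction, $\psi=\psi_0A^m$ has the required properties.

(iii) The vectors $v_i^{(\nu)}(0)$, $i\in\mathcal U$, are the values of a nonzero rigid velocity field, so at most $d-1$ of them vanish. Since $\nu\ge2$, we have $y^{(\nu)}(0)=Ay^{(\nu-1)}(0)$. By the choice of $\nu$, the vector $y^{(\nu-1)}(0)$ is supported on the free coordinates. The sparsity of $A$ gives the claim. ∎

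Part (ii) says that every sufficiently large region around a probe holds a copy of $\theta^{(m)}$. The next lemma shows that copies in nested regions must be paid for separately, however the controller encodes them.

**Lemma 5.** *Let $\mathcal P$ be a set of pairs $(Z,m)$, where $1\le m<\nu$ and $Z\subseteq\mathcal V$ contains $B(T,m)$ for some probe $T$. Suppose that any two distinct pairs $(Z,m)$ and $(Z',m')$ with $m'\le m$ satisfy*

$$Z\cap Z'=\emptyset,\qquad\text{or}\qquad Z'\subseteq Z\ \text{ and }\ m'<m .$$

*Then the agents in the union of the sets $Z$ have at least $|\mathcal P|$ free coordinates in total.*

**Proof.** For each pair, take the row from Lemma 4(ii) and set its entries at the non-free coordinates to zero. The resulting row $\psi_{Z,m}$ is supported on the free coordinates of $Z$, and

$$\psi_{Z,m}\,y-\theta^{(m)}\in\mathcal H .$$

It suffices to show that these rows are linearly independent.

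Suppose that a nontrivial combination vanishes. Among the pairs with nonzero coefficient, choose $(Z,m)$ with $m$ largest, and scale its coefficient to one. Every other such pair either has its set disjoint from $Z$, or has its set inside $Z$ and a smaller index. Restricting the combination to the coordinates of $Z$ deletes the rows of the first kind and leaves the others unchanged.

Applying the restricted combination to $y$ gives

$$\theta^{(m)}+\sum_{1\le m'<m}c_{m'}\theta^{(m')}\in\mathcal H$$

for some constants $c_{m'}$. This function vanishes at $0$ to order exactly $\nu-m<\nu$, contradicting the choice of $\nu$. ∎

### 3.5 The minimal controller order

**Theorem 2.** *Suppose that the infinitesimally rigid target is in general position and that $1\le|\mathcal S|\le n-d$. Then*

$$\frac{\Gamma}{112}\le N_{\min}\le4\binom d2\,\Gamma .$$

*In particular, no controller of order zero turns $\mathcal V$ rigidly.*

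To apply Lemma 5 on an arbitrary graph, we use a discrete form of the dyadic cubes of Christ (1990).

**Lemma 6.** *There are partitions $\Pi_1,\Pi_2,\dots$ of $\mathcal V$ such that $\Pi_r$ refines $\Pi_{r+1}$, every cell of $\Pi_r$ contains a ball of radius $r$, and $|\Pi_r|\ge\gamma_{37r}$.*

The proof is in the Appendix.

**Proof of Theorem 2.** Lemma 2 and Theorem 1(i) give the upper bound.

For the lower bound, let a controller of order $N$ turn $\mathcal U=\mathcal V$ rigidly. There are exactly $N$ free coordinates. By Lemma 1, every ball $B(i,1)$ has at least $d+1$ agents and is a probe. Apply Lemma 4(i) to such a ball with $\operatorname{dist}(i,\mathcal S)=\rho$, and also to the probe $\mathcal V\setminus\mathcal S$. This gives $\nu\ge\max\{\rho,2\}$.

*Small radii.* By Lemma 4(iii), all but at most $d-1$ agents are within distance one of an agent with an internal state. Hence $N\ge1$ and $\gamma_1\le N+d-1\le3N$. Each exceptional agent has a neighbor that is not exceptional, so $\gamma_2\le N$.

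*Large radii.* Take all pairs $(Z,r-1)$ with $2\le r\le\rho$ and $Z\in\Pi_r$. Each such $Z$ contains a ball $B(i,r)=B(B(i,1),r-1)$, and the partitions are nested. Lemma 5 applies and gives

$$N\ge\sum_{r=2}^{\rho}\gamma_{37r}.$$

Finally, use $\gamma_r\le\gamma_2$ for $2\le r\le73$, and $\gamma_r\le\gamma_{37\lfloor r/37\rfloor}$ for $r\ge74$. We obtain

$$\Gamma\le\gamma_1+72\gamma_2+37\sum_{r=2}^{\rho}\gamma_{37r}\le112N .\qquad∎$$

**Corollary 1.** *Under the assumptions of Theorem 2:*

*(i) $N_{\min}=O(n\log(\rho+1))$ on every graph.*

*(ii) On strips of fixed width, $N_{\min}=\Theta(n\log(\rho+1))$. This is $\Theta(n\log n)$ if $|\mathcal S|$ is bounded.*

*(iii) If the degrees are bounded and $|B(i,r)|\ge c(r+1)^2$ for a fixed $c>0$, all $i$ and all $0\le r\le\rho$, then $N_{\min}=\Theta(n)$.*

**Proof.** A maximal set of vertices at mutual distances greater than $r$ covers the graph at radius $r$, and its balls of radius $\lfloor r/2\rfloor$ are disjoint. Therefore

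$$\frac{n}{\max_i|B(i,r)|}\le\gamma_r\le\frac{n}{\min_i|B(i,\lfloor r/2\rfloor)|}.$$

Connectedness gives $\gamma_r\le2n/(r+1)$ for $r\le\rho$, which proves (i). On a strip, $|B(i,r)|\le2\beta r+1$ and $n\le|\mathcal S|(2\beta\rho+1)$, which proves (ii). In case (iii), $\gamma_r=O(n/r^2)$ and $\gamma_1$ is at least a constant multiple of $n$. ∎

**Remark 1.** A logarithmic cost remains if the distortion need only be small for slow commands. Consider a controller that need not satisfy (1), and let $G(s)=(sI-A)^{-1}b$ be its linearized transfer function from the commanded angle to $y$. Suppose that the linearized formation follows constant commands, and that the transfer functions to all distance errors are $O(s^m)$ as $s\to0$, with $m\ge1$.

The position part of $G$ is then a rigid velocity field up to $O(s^m)$. Some entry $\phi(s)$ of its skew part has a finite nonzero limit at $0$. The corresponding entry of $M_i$ is a row $\psi$ supported on $B(i,1)$ with $\psi G=\phi+O(s^m)$. If $B(i,r)$ misses $\mathcal S$, the identity $AG=sG-b$ gives

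$$\psi A^{r-1}G=s^{r-1}\phi+O(s^m).$$

The functions $s^{r-1}\phi$, $1\le r\le m$, are independent modulo $O(s^m)$. Take one such row for each cell of each $\Pi_r$, $r\le m$, that misses $\mathcal S$. The restriction argument of Lemma 5 shows that these rows are independent, so

$$dn+N\ge\sum_{r=1}^m\big(\gamma_{37r}-|\mathcal S|\big).$$

On strips of fixed width, with $|\mathcal S|$ bounded and $m\le n$, this gives $N\ge c\,n\log m-O(n)$ for some $c>0$.

**Remark 2.** The lower bounds concern the class in Definition 1. Access to states a fixed number of hops away is covered by replacing $\mathcal G$ with a power of $\mathcal G$. Clocked laws, discontinuous laws and instantaneous forwarding over unboundedly many hops are not covered. The exactness in Theorem 1(i) assumes exact measurements and identical filter time constants.

### 3.6 Controllers without memory

Under the assumptions of Theorem 2, a memoryless controller must let some agents leave the shape. On a strip with few orientation agents, almost all must leave it, even if bounded memory is allowed.

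**Theorem 3.** *Let the target be in general position on a strip of width $\beta$, with $k$ orientation agents. If a controller with at most $\bar s\ge0$ states per agent turns $\mathcal U$ rigidly, then*

$$|\mathcal U|\le C_0\,k^{\delta}n^{1-\delta},$$

*where $C_0$ and $\delta\in(0,1)$ depend only on $d,\beta,\bar s$.*

Thus keeping a fixed fraction of a strip rigid requires a number of orientation agents proportional to $n$.

**Proof.** We may assume $|\mathcal U|\ge d$. Put $\mu=9\beta(d+\bar s)+1$. Let $\mathcal I$ be an interval of $3^j$ consecutive agents that misses $\mathcal S$, where $3^{j-\mu-1}\ge\beta$. Divide $\mathcal I$ repeatedly into thirds, and call $\mathcal I$ and the resulting intervals *blocks*. A block is *full* if its middle third contains a probe.

Let $Z$ be a full block of length $3^l$ with probe $T$, and put $m_l=\lfloor3^{l-1}/\beta\rfloor$. Then $B(T,m_l)\subseteq Z$. Since $Z$ misses $\mathcal S$, Lemma 4(i) gives $m_l<\nu$.

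Suppose that all blocks of length $3^l$ are full for $j-\mu<l\le j$. Pair each such block with every integer $m$ satisfying $m_{l-1}<m\le m_l$. These pairs satisfy the hypotheses of Lemma 5. Since $3^{l-2}\ge\beta$, we have $m_l-m_{l-1}\ge3^{l-2}/\beta$. The number of pairs is therefore at least

$$\sum_{l=j-\mu+1}^{j}3^{j-l}\,\frac{3^{l-2}}{\beta}=\frac{\mu\,3^j}{9\beta}>(d+\bar s)3^j .$$

This exceeds the number of coordinates in $\mathcal I$, a contradiction.

So one of these blocks is not full. Its middle third contains a block of length $3^{j-\mu}$ with fewer than $d$ agents of $\mathcal U$.

Let $f_j$ be the largest number of agents of $\mathcal U$ in an interval of length $3^j$ that misses $\mathcal S$, with $f_j=0$ if there is no such interval. Whenever $3^{j-\mu-1}\ge\beta$, we have shown that

$$f_j\le(3^\mu-1)f_{j-\mu}+d .$$

Define $\delta$ by $3^{\mu(1-\delta)}=3^\mu-1$. Iterating, and using $f_j\le3^j$ for the initial values, gives $f_j\le C_13^{j(1-\delta)}$ with $C_1=C_1(d,\beta,\bar s)$.

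An interval of length $\ell$, with $3^j\le\ell<3^{j+1}$, is covered by three of its subintervals of length $3^j$. If it misses $\mathcal S$, it thus contains at most $3C_1\ell^{1-\delta}$ agents of $\mathcal U$. Removing $\mathcal S$ leaves at most $k+1$ intervals, so concavity yields

$$|\mathcal U|\le k+3C_1(k+1)^\delta n^{1-\delta}\le(1+6C_1)k^\delta n^{1-\delta}.\qquad∎$$

A square grid has room for a relay with disjoint layers. Small displacements of the relay agents can then replace internal states.

**Theorem 4.** *Let $d=2$, and let $q\ge2$ and $h\ge1$ be integers. Let the target be the grid $\{0,\dots,2^hq\}^2$, translated to have centroid zero. Two agents are neighbors when both coordinates differ by at most $q$, and the central agent is the only orientation agent.*

*(i) Some controller of order zero turns a set $\mathcal U$ with $|\mathcal V\setminus\mathcal U|<n/q^2$ rigidly, for every $Q$ other than the half-turn. It uses only relative positions, and the non-orientation agents work in their own frames. The goal configuration is locally exponentially stable modulo translations.*

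*(ii) If any controller of order zero turns a set $\mathcal U$ rigidly, then $|\mathcal V\setminus\mathcal U|\ge(n-1)/(2q+1)^2$.*

**Proof.** (i) *The relay.* Measure length in units of $q$. For a square of side $2$, let the tree be its center. For a square of side $2^l$, $l\ge2$, with center $(x,y)$, join the center horizontally to $(x\pm2^{l-2},y)$. Join these two points vertically to the centers of the four quadrants, and continue inside each quadrant.

By induction, the tree lies in the open square and meets its vertical midline only at the center. The connecting segments therefore meet the four subtrees only at their roots. All leaves have the same depth, and every agent is equal or adjacent to a leaf.

Subdivide the segments into unit steps, call the vertices *messengers*, and let $D_l$ consist of those at depth $l-1$. This is a relay with disjoint layers and at most $(2^h-1)^2<n/q^2$ members. Let $\mathcal U$ be the set of the other agents.

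Every $2\times2$ block of the original grid contains at most one messenger, and hence three noncollinear agents of $\mathcal U$. Every $3\times3$ block is a clique, so its agents in $\mathcal U$ form an infinitesimally rigid framework. Two such blocks that differ by a unit shift share a $2\times2$ block. Therefore the framework induced on $\mathcal U$ is infinitesimally rigid. Let $g^{\mathcal U}$ be its gradient controller.

*The controller.* For each agent $i$, fix three noncollinear agents of $\mathcal U\cap B(i,1)$, and call one of them $i'$. Redefine $M_i(p)$ as the linear part of the affine map that takes their target positions to their current positions. For a messenger $j\in B(i,1)$, put

$$\zeta_{ij}=M_i^{-1}(p_j-p_{i'})-(\hat p_j-\hat p_{i'}).$$

This is the offset of $j$ from its place in the shape, as seen by $i$. It does not depend on the frame of agent $i$.

Let $K$ be the rotation by $\pi/2$, let $e_1=(1,0)^T$, and fix $\varepsilon>0$. Let $\pi(i)$ be the parent of a messenger $i$, and let $\sigma(i)$ be a leaf in $B(i,1)$. With $\omega_i=-(\kappa/\varepsilon)e_1^T\zeta_{i\sigma(i)}$, set

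$$\begin{aligned}
\dot p_i&=\alpha g_i^{\mathcal U}+\omega_iM_iK\hat p_i &&(i\in\mathcal U),\\
\dot p_i&=M_i\big[\omega_iK(\hat p_i+\zeta_{ii})+\zeta_{i\pi(i)}-\zeta_{ii}\big] &&(i\notin\mathcal U).
\end{aligned}\tag{6}$$

At the root, replace $\zeta_{i\pi(i)}$ by $\varepsilon\vartheta e_1$, where $\vartheta K=\operatorname{skew}\log(Q^TM_i)$. As in Section 3.2, only the root needs the global frame.

Let $0<\kappa\le\kappa_J$, write $\log Q^T=\varphi K$, and take $w$ from Lemma 3. Consider the curve

$$X=Q\exp(w_0\varphi K),\qquad p_i=X\hat p_i\quad(i\in\mathcal U),\qquad p_i=X(\hat p_i+\varepsilon\varphi w_le_1)\quad(i\in D_l).$$

Along it, $M_i=X$, $\vartheta=\varphi w_0$, $\omega_i=-\kappa\varphi w_J$, and $\zeta_{ij}=\varepsilon\varphi w_le_1$ for $j\in D_l$. By (3), it is the solution of (6) from $\hat p$. Thus $\mathcal U$ turns rigidly, and each messenger stays within $\varepsilon\pi$ of its place.

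*Stability.* Take $Q=I$. Write small displacements as $c+\chi K\hat p_i+u_i$ on $\mathcal U$, with $u$ orthogonal to the rigid velocity fields, and as $c+\chi K\hat p_i+\zeta_i$ on the messengers. With $\eta=(\chi,\zeta)$, the linearization has the form (4), where $H$ now belongs to the framework on $\mathcal U$.

Consider the subspace on which the $\zeta_i$ are parallel to $e_1$ and agree within each layer. For every $\kappa$ it is invariant under $A_0$, and it carries (3) with $w_0=\chi$ and $\zeta_i=\varepsilon w_le_1$.

At $\kappa=0$, the matrix $A_0$ is triangular. It has a simple eigenvalue $0$, whose eigenvector lies in this subspace, and all its other eigenvalues are $-1$. The map induced on the quotient by the subspace is therefore Hurwitz for small $\kappa$. By Lemma 3, $A_0$ is Hurwitz for small $\kappa>0$. Fix such a $\kappa$, and then take $\alpha$ large as in Theorem 1.

(ii) The claim is immediate if $|\mathcal U|\le2$. Otherwise $\mathcal U\setminus\mathcal S$ is a probe, so $\nu\ge2$. By Lemma 4(iii), the balls $B(j,1)$ with $j\notin\mathcal U$ cover all but at most one agent. Each has at most $(2q+1)^2$ members. ∎

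## 4 Illustrative examples

Consider first the $3\times4$ rectangle with one diagonal used by Sun et al. (2017), with $1\in\mathcal S$ and $|\mathcal S|\le2$. Agent 1 is adjacent to all the others, so $D_1=\{1\}$ is a relay. With $\kappa=1/4$, controller (2) has one scalar state and turns the rectangle rigidly. The remaining angle is proportional to

$$w_0(t)=(1+t/2)e^{-t/2}.$$

Theorem 2 excludes order zero, so $N_{\min}=1$.

Next consider the strip of triangles with vertices $(i,(-1)^i)$ and edges $|i-j|\le2$. Here $\gamma_r=\lceil n/(4r+1)\rceil$. With $\mathcal S=\{1,2\}$, we obtain

$$\Gamma=\tfrac14\,n\ln n+O(n),$$

so the average memory per agent must grow without bound. If all but the last $\lceil\sqrt n\,\rceil$ agents are orientation agents, then $\rho$ is about $\sqrt n/2$ and the minimal order is still $\Theta(n\log n)$. The informed agents need the memory in order to wait for the others.

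By contrast, a square grid with one diagonal in each cell satisfies the conditions of Corollary 1(iii). One orientation agent and a bounded average number of states then suffice at every size.

## 5 Conclusion

For $C^1$ time-invariant controllers and infinitesimally rigid targets in general position, the loss of shape noted by Sun et al. (2017) cannot be removed without internal states once $d$ agents do not know the desired orientation. The number of states required is $\sum_{r\le\rho}\gamma_r$, up to absolute constant factors. Without internal states and with boundedly many orientation agents, the rigidly moving part is a vanishing fraction of a strip but can be nearly all of a square grid. The sharp constants in Theorem 2 and the best exponent in Theorem 3 remain open.

## Appendix: proofs of several lemmas

**Proof of Lemma 2.** Let $h=\lfloor\log_2\rho\rfloor$. For $0\le j\le h$, choose a set $Y_j$ of size $\gamma_{2^j}$ with $B(Y_j,2^j)=\mathcal V$. Put $Y_{h+1}=\mathcal S$. Since $2^{h+1}>\rho$, we also have $B(Y_{h+1},2^{h+1})=\mathcal V$.

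Place a token at each vertex of $Y_0$. In stage $j=0,\dots,h$, move every token to $Y_{j+1}$ in exactly $2^{j+1}$ steps. A step crosses an edge or stays in place. At the end of a stage, merge tokens at the same vertex. There are at most $\gamma_{2^j}$ tokens during stage $j$.

The successive occupied sets, listed in reverse order, form a relay. Its depth is $J=2^{h+2}-1\le4\rho-1$. For $j\ge1$, monotonicity gives

$$2^{j-1}\gamma_{2^j}\le\sum_{2^{j-1}<r\le2^j}\gamma_r .$$

Hence

$$\sum_l|D_l|\le\gamma_1+\sum_{j=0}^h2^{j+1}\gamma_{2^j}\le3\gamma_1+4\sum_{r=2}^{\rho}\gamma_r\le4\Gamma .\qquad∎$$

**Proof of Lemma 3.** By continuity, there is $a\in(1,1+1/J]$ with $\kappa=(a-1)/a^{J+1}$. Put

$$z_l=aw_{l-1}-w_l\quad(1\le l\le J),\qquad \Sigma=\sum_{l=1}^Ja^{J-l}z_l=a^Jw_0-w_J .$$

In these variables, (3) becomes

$$\dot w_0=-\kappa a^Jw_0+\kappa\Sigma,\qquad \dot z_1=a\kappa\Sigma-z_1,\qquad \dot z_l=z_{l-1}-z_l\quad(l\ge2).$$

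All off-diagonal coefficients and all initial values are nonnegative. Thus $w_0$ and the $z_l$ remain nonnegative. The filter equations then give $w_l\ge0$, so $w_0$ is nonincreasing and every $w_l\le1$. From $z_l\ge0$ we also get $w_l\le a^lw_0$.

Let $Y=w_0-\kappa\sum_{l=1}^Jw_l$. Then $Y(0)=1$ and $\dot Y=-\kappa w_0\le-\kappa Y$. Since $\kappa\sum_{l=1}^Ja^l=1-a^{-J}$, we have $Y\ge a^{-J}w_0$. Therefore

$$w_0(t)\le a^Je^{-\kappa t}\le e^{1-\kappa t}.$$

The Laplace transform of $w_0$ is

$$\frac{(1+s)^J}{s(1+s)^J+\kappa}.$$

Its denominator is the characteristic polynomial of (3) and is coprime to the numerator. The decay bound therefore places every eigenvalue in $\operatorname{Re}s\le-\kappa$. ∎

**Proof of Lemma 6.** Put $Y_0=\mathcal V$. For $j\ge1$, let $Y_j$ be a maximal subset of $Y_{j-1}$ with mutual distances at least $8^j$. Map each point of $Y_{j-1}$ to a nearest point of $Y_j$. By maximality, this moves it by less than $8^j$.

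Let $\Phi_j:\mathcal V\to Y_j$ be the composition of the first $j$ maps, with $\Phi_0$ the identity. Then

$$\operatorname{dist}(v,\Phi_j(v))<\tfrac87\,8^j .\tag{7}$$

Given $r\ge1$, take the least $j$ with $8^j\ge4r$, and let $\Pi_r$ consist of the fibers of $\Phi_j$. These partitions are nested. Since $8^j<32r$, inequality (7) gives $B(Y_j,37r)=\mathcal V$. Hence $|\Pi_r|=|Y_j|\ge\gamma_{37r}$.

Finally, let $i\in Y_j$ and $v\in B(i,r)$. By (7),

$$\operatorname{dist}(\Phi_{j-1}(v),i)<\frac{8^j}{7}+\frac{8^j}{4}<\frac{8^j}{2}.$$

So $i$ is the unique nearest point of $Y_j$ to $\Phi_{j-1}(v)$, and $\Phi_j(v)=i$. The cell of $i$ therefore contains $B(i,r)$. ∎
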